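\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Online Linear Optimization via Moving Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bounds of Abernethy, Lee, Sinha and Tewari (2014) for Follow the Perturbed Leader with Gaussian noise. It covers both experts and Euclidean balls, with the original constants and with adaptive scaling parameters. The original proofs analyze the Hessian matrix of a smoothed potential. Ours asks only how fast the probability that a scalar Gaussian exceeds a threshold can change when the threshold moves.
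\end{abstract}

\section{Introduction}

This paper concerns \emph{online linear optimization}, a repeated game in which a learner chooses actions, an adversary chooses linear rewards, and the learner competes with the best fixed action. One of the oldest strategies for this game is Follow the Perturbed Leader (FTPL), which adds noise to the cumulative reward and plays a best response \citep{Hannan,KV}.

\citet{ALST} interpreted FTPL as the gradient of a smoothed potential. Their main results are data-dependent regret bounds of optimal order for Gaussian noise, one for experts and one for Euclidean balls. Both proofs rest on an integral formula for the Hessian of the potential. For experts, they determine the sign of every entry, show that the entries sum to zero, reduce the entrywise norm to the trace, and bound the trace. For the ball, they find the eigenspaces of the Hessian, prove by a separate computation that the top eigenvalue is largest at the origin, and estimate it there using chi-squared moments and the log-convexity of the Gamma function.

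Later analyses of Gaussian perturbations have largely kept the Hessian \citep{CH,ALT16}. Most recently, \citet{NTF} bounded its quadratic form for correlated noise by a reduction to truncated Gaussians. \citet[Theorem~14.2]{Hazan} gives a short analysis for general decision sets, but it measures rewards in the Euclidean norm, which can be as large as $\sqrt N$ with $N$ experts.

We prove both bounds without a Hessian. An expert is the leader exactly when its noise exceeds a \emph{threshold} set by the other experts. When the scores move by $v$, the threshold moves by at most $2\|v\|_\infty$. The Gaussian density at a threshold equals the first moment of the tail beyond it. Summed over the experts, these moments give the expected noise of the leader, which is at most $\sqrt{2\log N}$. This is the entire stability argument (Section~\ref{sec:experts}). On the ball, FTPL is an average of one-dimensional threshold rules, one for each direction, and it suffices to know that the Gaussian density peaks at zero (Section~\ref{sec:ball}).

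The ingredients have precedents. Conditioning on all coordinates but one is the classical treatment of exponential noise \citep{KV,HP}. The closest argument to ours is that of \citet{ALT15} for bandits. They use the same thresholds to compute the diagonal of the Hessian, and then bound the density by a multiple of the tail \emph{probability}. That step needs a bounded hazard rate, which the Gaussian lacks; \citet{LT} handle Gaussian noise for bandits through a generalized hazard rate. We use the tail \emph{moment} instead, and we move all scores at once, so that no off-diagonal terms arise. The telescoping argument of Section~\ref{sec:gbpa}, and the comparison of the leader's noise with the largest noise, are taken from \citet{ALST} and reproved here. Bounding densities by expected maxima is also a theme of Gaussian anti-concentration \citep{CCK,BFS}, and it is classical that the ball is an average of segments \citep[see][]{Bolker}. Our contribution is to show that these elementary facts replace both Hessian analyses, with no loss in the constants.

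\section{Preliminaries}

\subsection{Convex Analysis}

Let $\cX\subset\RR^N$ be nonempty, compact and convex. Its support function $\Phi(x)=\max_{w\in\cX}\ip{w}{x}$ is subadditive and positively homogeneous, hence convex. Let $w(x)$ be a maximizer, with ties broken by a fixed measurable rule. The convex function $s\mapsto\Phi(x+sv)$ has subgradient $\ip{w(x+sv)}{v}$ at $s$, so
\begin{equation}\label{eq:line}
\Phi(x+v)-\Phi(x)=\int_0^1\ip{w(x+sv)}{v}\,ds .
\end{equation}

\subsection{Online Linear Optimization}

In round $t=1,\dots,T$, the learner picks $w_t\in\cX$ and then sees a reward vector $\theta_t$ from a set $\cY\subseteq\RR^N$. With $\Theta_0=0$ and $\Theta_t=\theta_1+\dots+\theta_t$,
\[
\Regret=\Phi(\Theta_T)-\sum_{t=1}^T\ip{w_t}{\theta_t}.
\]

\section{Regret Bounds via Stability}

\subsection{Gradient-Based Prediction Algorithm}\label{sec:gbpa}

Let $u\sim\mathcal N(0,I)$, and define
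\[
\Phi_\eta(\Theta)=\EE\,\Phi(\Theta+\eta u),\qquad
p(x)=\EE\,w(x+u),\qquad
W=\EE\,\Phi(u).
\]
For $\eta>0$ we have $\Phi_\eta(\Theta)=\eta\,\EE\,\Phi(\Theta/\eta+u)$, so Equation~\ref{eq:line} gives
\begin{equation}\label{eq:smoothline}
\Phi_\eta(\Theta+\theta)-\Phi_\eta(\Theta)
=\int_0^1\Big\langle p\Big(\frac{\Theta+s\theta}{\eta}\Big),\theta\Big\rangle\,ds .
\end{equation}
The map $p$ is continuous, being the convolution of a bounded function with a density. Hence $\nabla\Phi_\eta(\Theta)=p(\Theta/\eta)$. The Gradient-Based Prediction Algorithm (GBPA) of \citet{ALST} with Gaussian smoothing plays the mean action of FTPL,
\[
w_t=\nabla\Phi_{\eta_t}(\Theta_{t-1})=p(\Theta_{t-1}/\eta_t),
\]
with scaling parameters $0<\eta_1\le\dots\le\eta_T$.\footnote{\citet{ALST} state the monotonicity assumption in their lemma on time-varying parameters and leave it implicit in their theorems. It cannot be dropped. Take two experts, $\theta_t=(1,-1)$ and $\eta_T=1$, and let the earlier $\eta_t$ tend to infinity. In the limit the regret is at least $T-1$, while the right side of Equation~\ref{eq:experts} is $2\sqrt{2\log2}$.}
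Our bounds hold for each pair of sequences $(\theta_t)$ and $(\eta_t)$, so both may be chosen adaptively.

\begin{lemma}\label{lem:regret}
Suppose that for some norm $\|\cdot\|$ and all $x,v\in\RR^N$,
\begin{equation}\label{eq:stable}
\ip{p(x+v)-p(x)}{v}\le\beta\|v\|^2 .
\end{equation}
Then the GBPA satisfies $\Regret\le W\eta_T+\frac\beta2\sum_{t=1}^T\|\theta_t\|^2/\eta_t$.
\end{lemma}

\begin{proof}
Put $\eta_0=0$. For each $t$,
\begin{align*}
\Phi_{\eta_t}(\Theta_{t-1})-\Phi_{\eta_{t-1}}(\Theta_{t-1})&\le(\eta_t-\eta_{t-1})W,\\
\Phi_{\eta_t}(\Theta_t)-\Phi_{\eta_t}(\Theta_{t-1})&\le\ip{w_t}{\theta_t}+\int_0^1\frac{\beta s\|\theta_t\|^2}{\eta_t}\,ds .
\end{align*}
The first line follows from subadditivity and homogeneity. The second follows from Equation~\ref{eq:smoothline} and Equation~\ref{eq:stable} with $x=\Theta_{t-1}/\eta_t$ and $v=s\theta_t/\eta_t$. Add the two lines and sum over $t$. The left sides telescope to $\Phi_{\eta_T}(\Theta_T)$, which is at least $\Phi(\Theta_T)$ by Jensen's inequality.
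\end{proof}

\subsection{FTPL-FTRL Duality}

Besides the two regret bounds, \citet{ALST} prove one further theorem: in one dimension, FTPL and Follow the Regularized Leader (FTRL) have the same potentials. Section~\ref{sec:gaussian} does not use it, but it too follows from a single identity. We normalize $\cR(0)=0$, since adding a constant to a regularizer does not change the algorithm.

\begin{theorem}[\citealp{ALST}, Section~3.3]\label{thm:duality}
Let $\cX=[0,1]$. If $\xi$ is an integrable random variable with continuous distribution function $G$, then $\cR(w)=-\int_0^wG^{-1}(1-z)\,dz$ satisfies
\begin{equation}\label{eq:duality}
\max_{w\in[0,1]}\{w\Theta-\cR(w)\}=\EE\,\Phi(\Theta+\xi)\qquad\text{for all }\Theta\in\RR .
\end{equation}
Conversely, every continuous, strictly convex $\cR:[0,1]\to\RR$ with $\cR(0)=0$ satisfies Equation~\ref{eq:duality} for some such $\xi$. The derivative of the left side is the distribution function of $-\xi$.
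\end{theorem}

The proof is in Appendix~\ref{app:duality}.

\section{Gaussian Smoothing via Moving Thresholds}\label{sec:gaussian}

It remains to verify Equation~\ref{eq:stable}. Let $Z$ be a standard normal variable with density $\varphi$ and distribution function $F$. Since $\varphi'(z)=-z\varphi(z)$, we have the simplest case of Stein's identity:
\begin{equation}\label{eq:tail}
\varphi(\tau)=\int_\tau^\infty z\varphi(z)\,dz=\EE\big[Z\,\ind\{Z>\tau\}\big]\qquad\text{for all }\tau\in\RR .
\end{equation}

\subsection{Experts Setting ($\ell_1$-$\ell_\infty$ case)}\label{sec:experts}

Here $\cX$ is the probability simplex and $\cY=[-1,1]^N$. We take $N\ge2$, as a single expert incurs no regret. We have $\Phi(x)=\max_jx_j$ and $W=\EE\max_ju_j$. The number $p_j(x)$ is the probability that expert $j$ is the \emph{leader} of $x+u$, that is, has the largest coordinate.

\begin{theorem}[\citealp{ALST}, Section~4.1]\label{thm:experts}
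In the experts setting, the GBPA with Gaussian smoothing satisfies
\begin{equation}\label{eq:experts}
\Regret\le\sqrt{2\log N}\,\Big(\eta_T+\sum_{t=1}^T\frac{\|\theta_t\|_\infty^2}{\eta_t}\Big).
\end{equation}
Let $S_t=\sum_{s\le t}\|\theta_s\|_\infty^2$. The hindsight choice $\eta_t=\sqrt{S_T}$ gives $\Regret\le2\sqrt{2S_T\log N}$. The adaptive choice $\eta_t=\sqrt{2(1+S_{t-1})}$ gives $\Regret\le4\sqrt{(1+S_T)\log N}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:experts} below and H\"older's inequality, Equation~\ref{eq:stable} holds for $\|\cdot\|_\infty$ with $\beta=2W$. Lemma~\ref{lem:regret} and the standard bound $W\le\sqrt{2\log N}$ give Equation~\ref{eq:experts}. Appendix~\ref{app:routine} recalls that bound and substitutes the two choices of $\eta_t$.
\end{proof}

\begin{lemma}\label{lem:experts}
In the experts setting, $\|p(x+v)-p(x)\|_1\le2W\|v\|_\infty$ for all $x,v\in\RR^N$.
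\end{lemma}

\begin{proof}
Expert $j$ is the unique leader of $x+sv+u$ exactly when $u_j$ exceeds the threshold
\[
\tau_j(s)=\max_{k\ne j}\,(x_k+sv_k+u_k)-(x_j+sv_j).
\]
The threshold is independent of $u_j$, so $p_j(x+sv)=1-\EE F(\tau_j(s))$. As a function of $s$ it is continuous and piecewise linear, with slopes $v_k-v_j$ of size at most $2\|v\|_\infty$. Therefore
\[
|p_j(x+v)-p_j(x)|\le\EE\,\big|F(\tau_j(1))-F(\tau_j(0))\big|
\le2\|v\|_\infty\int_0^1\EE\,\varphi(\tau_j(s))\,ds .
\]
Now sum over $j$. For each $s$, Equation~\ref{eq:tail}, applied to $u_j$ given the other coordinates, yields
\[
\sum_j\EE\,\varphi(\tau_j(s))=\EE\sum_ju_j\ind\{u_j>\tau_j(s)\}\le\EE\max_ju_j=W,
\]
because almost surely exactly one expert leads.
\end{proof}

\subsection{Euclidean Balls ($\ell_2$-$\ell_2$ case)}\label{sec:ball}

Here $\cX$ and $\cY$ are both the Euclidean unit ball. We have $\Phi(x)=\|x\|_2$ and $W=\EE\|u\|_2$, and $w(x)=x/\|x\|_2$ for $x\ne0$.

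\begin{theorem}[\citealp{ALST}, Section~4.2]\label{thm:ball}
On the Euclidean ball, the GBPA with Gaussian smoothing satisfies
\begin{equation}\label{eq:ball}
\Regret\le\eta_T\sqrt N+\frac1{2\sqrt N}\sum_{t=1}^T\frac{\|\theta_t\|_2^2}{\eta_t}.
\end{equation}
Let $S_t=\sum_{s\le t}\|\theta_s\|_2^2$. The hindsight choice $\eta_t=\sqrt{S_T/(2N)}$ gives $\Regret\le\sqrt{2S_T}$. The adaptive choice $\eta_t=\sqrt{(1+S_{t-1})/N}$ gives $\Regret\le2\sqrt{1+S_T}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ball} below, Lemma~\ref{lem:regret} applies with $\beta=W/N$. Since $W\le(\EE\|u\|_2^2)^{1/2}=\sqrt N$, this gives Equation~\ref{eq:ball}. The substitutions are in Appendix~\ref{app:routine}.
\end{proof}

\begin{lemma}\label{lem:ball}
On the Euclidean ball, $\ip{p(x+v)-p(x)}{v}\le\frac WN\|v\|_2^2$ for all $x,v\in\RR^N$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a uniformly random unit vector, independent of $u$, and let $c=\EE|\sigma_1|>0$. For $y\ne0$,
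\[
\EE\,|\ip{\sigma}{y}|=c\|y\|_2,\qquad \EE\big[\sigma\sign\ip{\sigma}{y}\big]=c\,w(y).
\]
To see this, rotate $y$ onto the positive first axis; the other coordinates of the second expectation then vanish by symmetry. Given $\sigma$, the variable $\ip{\sigma}{u}$ is standard normal. Taking $y=u$ in the first identity and $y=x+u$ in the second, and averaging over $u$, we get
\[
cW=\EE|Z|=2\varphi(0),\qquad c\,p(x)=\EE\big[\sigma\,\big(2F(\ip{\sigma}{x})-1\big)\big].
\]
Since $F$ is $\varphi(0)$-Lipschitz,
\begin{align*}
c\,\ip{p(x+v)-p(x)}{v}
&=2\,\EE\big[\ip{\sigma}{v}\big(F(\ip{\sigma}{x+v})-F(\ip{\sigma}{x})\big)\big]\\
&\le2\varphi(0)\,\EE\ip{\sigma}{v}^2=cW\|v\|_2^2/N.\qedhere
\end{align*}
\end{proof}

The constant $W/N$ is the best possible, because the only inequality in the proof is asymptotically tight for $x=0$ and $v\to0$. This also explains why the curvature is largest at the origin: there, the threshold in every direction sits at the peak of the density.

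\appendix

\section{Proof of Theorem~\ref{thm:duality}}\label{app:duality}

We use the known conjugacy between integrated quantiles and integrated distribution functions \citep[see][]{OR}, which takes one line to prove. Let $U$ be uniform on $(0,1)$, and let $q:(0,1)\to\RR$ be nonincreasing and integrable. The set where $\Theta+q$ is positive is an initial interval, so
\[
\EE\,\Phi(\Theta+q(U))=\int_0^1\max\{\Theta+q(z),0\}\,dz
=\max_{w\in[0,1]}\Big\{w\Theta+\int_0^wq(z)\,dz\Big\}.
\]
Given $\xi$, take $q(z)=G^{-1}(1-z)$, so that $q(U)$ has the law of $\xi$. Given $\cR$, let $-q$ be its right derivative and put $\xi=q(U)$. A continuous convex function on $[0,1]$ is absolutely continuous, so $q$ is integrable and $\int_0^wq=-\cR(w)$. By strict convexity $q$ is strictly decreasing, so $\xi$ has no atoms. In both cases the derivative of $\EE\max\{\Theta+\xi,0\}$ is $\PP(-\xi\le\Theta)$. \qed

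\section{Standard Estimates}\label{app:routine}

\paragraph{The Gaussian maximum.}
Let $W=\EE\max_ju_j$ and $a>0$. Jensen's inequality gives $e^{aW}\le\EE\sum_je^{au_j}=Ne^{a^2/2}$. With $a=\sqrt{2\log N}$, this reads $W\le\sqrt{2\log N}$.

\paragraph{The scaling parameters.}
If $S_T=0$, every algorithm has zero regret. Otherwise the hindsight bounds follow by direct substitution in Equations~\ref{eq:experts} and~\ref{eq:ball}. For the adaptive bounds, note that $S_{t-1}\le S_t\le1+S_{t-1}$ in both settings. Hence $\sqrt{S_t}+\sqrt{S_{t-1}}\le2\sqrt{1+S_{t-1}}$, and
\[
\sum_{t=1}^T\frac{S_t-S_{t-1}}{\sqrt{1+S_{t-1}}}
\le2\sum_{t=1}^T\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big)=2\sqrt{S_T}.
\]
The right side of Equation~\ref{eq:experts} is therefore at most
\[
\sqrt{2\log N}\,\big(\sqrt{2(1+S_T)}+\sqrt{2S_T}\big)\le4\sqrt{(1+S_T)\log N},
\]
and the right side of Equation~\ref{eq:ball} is at most $\sqrt{1+S_T}+\sqrt{S_T}\le2\sqrt{1+S_T}$.

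\end{document}
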